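# The worst-case mixing time of the discretized Dirichlet sampler

Claude

*Autonomous unpublished manuscript*

**Abstract** Matsui, Motoki and Kamatani proved that their Markov chain for the discretized Dirichlet distribution mixes in $\frac12 n(n-1)\ln((\Delta-n)\varepsilon^{-1})$ steps for all parameters, where $n$ is the dimension, $1/\Delta$ is the grid size and $\varepsilon$ is the error bound. We determine how far a bound that is independent of the parameters can be improved. For fixed $\varepsilon$, $n\ge3$ and $L=\ln(\Delta-n)\ge1$, the supremum of the mixing time over all parameters is

$$\Big(\frac{n^2}{2}-\frac{3n}{4}\Big)L+O\big(L+\sqrt{n^3L}+n^2\ln(nL)\big).$$

Thus on fine grids the coefficient of $L$ can be lowered by $n/4+O(1)$, and by no more. On coarse grids ($L\le n/7$, with $n\ge20$ and $\varepsilon\le1/4$), the original bound is attained up to an additive $O(n^2+\ln\varepsilon^{-1})$. We also show that every schedule of pair updates chosen without seeing the parameters or the states needs $\Omega(n^2L)$ steps in the worst case. The hard instances have large parameters that depend on $\Delta$.

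## 1 Introduction

Dirichlet distributions are sampled repeatedly inside Bayesian algorithms in genetics, for example in haplotype inference [11]. The parameters are pseudo-counts plus observed counts, so they change between iterations and may differ widely in magnitude. A guarantee that holds for all parameters at once is therefore useful.

Matsui, Motoki and Kamatani [10] gave such a guarantee for the chain that resamples two random coordinates given their sum. Their proof is by path coupling, and their bound is $\binom n2\ln((\Delta-n)/\varepsilon)$. Their simulations, with a few small parameter vectors, suggested that the true time is linear in $n$ and insensitive to $\Delta$. Kijima and Matsui [7] later proved a bound of the same form for separable log-concave distributions, and Matsui and Kijima [9] constructed a perfect sampler.

Better bounds are known when the parameters are restricted. For the continuous uniform distribution, Smith [13] showed that the mixing time is $\Theta(n\log n)$. Spectral gaps of the continuous chain with unequal parameters are studied in [2]. The entropy contraction theorem of Caputo, Münch and Salez [1] applies to the coupling of [10]. It replaces $\ln(\Delta-n)$, at fixed $\varepsilon$, by $\ln\ln(1/g_{\min})+O(1)$, where $g_{\min}$ is the least stationary probability. This is a large gain for moderate parameters, but it is not uniform in them. We know of no published improvement of the uniform bound, and of no published lower bound matching it.

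In this paper we find the best uniform bound, including its second-order term on fine grids. The leading term of [10] is correct. The improvement available on fine grids comes from the fact that $n$ coordinates can only split a discrepancy into $n-1$ matched parts. The slowest instances, up to our error term, have one heavy coordinate and $n-1$ equal light ones. All their parameters are at least 1, so they lie in the log-concave case.

For large parameters the chain follows a weighted version of the averaging process; see [3, 12] for that process and [5] for Lyapunov exponents of related algorithms. The main difficulty is to bound from below a product of singular random matrices whose entries have both signs. We move one weight to a negative value, where all entries are non-negative, and return to admissible weights by subharmonicity. This use of subharmonicity goes back to Herman [6] and Sorets and Spencer [14].

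## 2 Markov Chain and Main Results

Let $n\ge3$ and $\Delta>n$ be integers, and let $\Omega=\{x\in\mathbb Z^n\mid x_i\ge1,\ \sum_ix_i=\Delta\}$. The discretized Dirichlet distribution with positive parameters $u_1,\dots,u_n$ is $g(x)\propto\prod_ix_i^{u_i-1}$ on $\Omega$. One transition of the chain $\mathcal M$ of [10] is as follows.

**Step 1:** Choose a pair $\{i,j\}$ of distinct indices uniformly at random.

**Step 2:** Let $b=X_i+X_j$. Draw $k\in\{1,\dots,b-1\}$ with probability proportional to $k^{u_i-1}(b-k)^{u_j-1}$, and replace $(X_i,X_j)$ by $(k,b-k)$.

The mixing time $\tau_u(\varepsilon)$, for $0<\varepsilon<1$, is the least $t$ such that the law of $X^t$ is within total variation distance $\varepsilon$ of $g$ for every initial state. The best bound that does not depend on the parameters is

$$\tau^*(\varepsilon)\stackrel{\rm def.}{=}\sup_{u\in(0,\infty)^n}\tau_u(\varepsilon).$$

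Throughout the paper we write

$$N=\binom n2,\quad m=n-1,\quad L=\ln(\Delta-n),\quad \ell=\ln\frac m{m-1},\quad c_n=\frac n{2\ell}=\frac N{m\ell}.$$

The series for $\ell$ gives $1+\frac1{2m}\le m\ell\le2\ln2$ and

$$c_n=\frac{n^2}2-\frac{3n}4+O(1)=N-\frac n4+O(1).$$

The bound of [10] is $N\ln((\Delta-n)/\varepsilon)$. Our first theorem replaces its coefficient of $L$ by $c_n$.

**Theorem 1.** *With $\eta=\ln\varepsilon^{-1}$, we have*
$$\tau^*(\varepsilon)\le c_nL+\sqrt{n^3\eta L}+\tfrac12n^2\eta+1.$$

The main result is a matching lower bound.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, whenever $n\ge3$ and $L\ge1$,*
$$\tau^*(\varepsilon)\ge c_nL-C_\varepsilon\big(L+\sqrt{n^3L}+n^2\ln(nL)\big).$$

These two theorems give the formula in the abstract. Its error term is $o(nL)$ when $n\to\infty$ and $L/(n\ln n)\to\infty$. On coarse grids we have an explicit bound, which is also sharp in $\varepsilon$.

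**Theorem 3.** *If $n\ge20$, $L\le n/7$ and $\varepsilon\le1/4$, then*
$$\tau^*(\varepsilon)>(N-1)\ln\frac{\Delta-n}{2\varepsilon}.$$

Use Theorem 3 for $L\le n/7$ and Theorem 2 otherwise. It follows that for fixed $\varepsilon\le1/4$, the ratio of $\tau^*(\varepsilon)$ to the bound of [10] tends to 1 whenever $n$ and $\Delta-n$ both tend to infinity, at any relative speed.

One might hope to do better by changing Step 1. An *oblivious schedule* is a deterministic or random sequence of pairs whose law does not depend on $u$ and which is independent of the random numbers used in Step 2. Examples are non-uniform random selection, systematic scans and shuffled scans.

**Theorem 4.** *Let $\Delta\ge n+2$.*

*(a) Suppose that $t$ steps of an oblivious schedule give total variation distance at most $\varepsilon$ for all parameters and all initial states. Then*
$$t\ge(1-\varepsilon)\frac N3\log_2\frac{\Delta-n+2}3.$$

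*(b) For $n=3$ and $L\ge1$, the chain $\mathcal M$ satisfies $\tau^*(\varepsilon)=c_3L+O_\varepsilon(\sqrt L)$, where $c_3=3/(2\ln2)$.*

We use one earlier result about the chain. For a fixed pair $\{i,j\}$, let $F_b$ be the distribution function of the integer $k$ in Step 2.

**Lemma 1 ([10, Lemma 2]).** *For all positive $u_i,u_j$, all $b\ge2$ and all $k$, we have $F_{b+1}(k)\le F_b(k)\le F_{b+1}(k+1)$.*

## 3 Analysis of Mixing Time

In this section we prove Theorem 1. Path coupling follows the mean of the distance between two copies. We follow a fractional moment instead.

**Lemma 2.** *Let $w^0\in\mathbb R^n$ have sum zero. At each step, a uniformly random pair $\{i,j\}$ is chosen independently of the past, and $w_i,w_j$ are replaced by two numbers with the same sum that are both non-negative or both non-positive. Put $D_t=\frac12\|w^t\|_1$. Then for $0<s\le1$,*
$$\mathrm E[D_t^s]\le D_0^s\exp\Big(-\frac{2t}n(1-e^{-s\ell})\Big).$$

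**Proof.** Consider one step from a vector $w$ with $D=\frac12\|w\|_1$. If $D=0$, the vector stays zero. Otherwise put $p_i=w_i/D$ for the positive coordinates and $q_j=-w_j/D$ for the negative ones. Both $p$ and $q$ are probability vectors.

An update replaces $|w_i|+|w_j|$ by $|w_i+w_j|$. So it multiplies $D$ by $1-\min(p_i,q_j)$ if $w_i>0>w_j$, and pairs that are not of opposite signs leave $D$ unchanged. With $\psi(x)=1-(1-x)^s$, the new value $D'$ satisfies

$$\mathrm E[(D')^s]=D^s\Big(1-\frac1N\sum_{i,j}\psi(\min(p_i,q_j))\Big).$$

The supports of $p$ and $q$ have at most $n$ elements in total. Hence the north-west corner rule gives a non-negative matrix $(\gamma_{ij})$ with row sums $p$, column sums $q$, and at most $n-1=m$ positive entries. Clearly $\gamma_{ij}\le\min(p_i,q_j)$. Since $\psi$ is increasing and convex with $\psi(0)=0$, Jensen's inequality gives

$$\sum_{i,j}\psi(\min(p_i,q_j))\ge\sum_{i,j}\psi(\gamma_{ij})\ge m\psi(1/m)=m(1-e^{-s\ell}).$$

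As $m/N=2/n$, iteration completes the proof. □

**Proof of Theorem 1.** Run $X^t$ from an arbitrary state and $Y^t$ from $g$. Both copies use the same pair and the same uniform number $U$, and draw $k=\min\{k'\mid F_b(k')\ge U\}$, as in [9]. By Lemma 1, both $k$ and $b-k$ are non-decreasing in $b$ for fixed $U$. Thus $w^t=X^t-Y^t$ satisfies the assumption of Lemma 2.

The distance $D_t$ is an integer, and $D_0\le\Delta-n$. Therefore

$$\Pr[X^t\ne Y^t]\le\mathrm E[D_t^s]\le\exp\Big(sL-\frac{2t}n(1-e^{-s\ell})\Big).$$

Using $(1-e^{-x})^{-1}\le1+1/x$, we obtain

$$\tau_u(\varepsilon)\le1+\frac n2\Big(\frac L\ell+\eta+sL+\frac\eta{s\ell}\Big).$$

Take $s=\min\{1,\sqrt{\eta/(\ell L)}\}$, with $s=1$ if $L=0$. Then $sL+\eta/(s\ell)\le2\sqrt{\eta L/\ell}+\eta/\ell$. The theorem follows from $1/\ell\le m$. □

## 4 Hard Instances

All our examples have the form $u_i=1+Ma_i$, where $a\in[0,\infty)^n$ is fixed and $M$ is large. Define the *limit chain* by drawing $k$ in Step 2 uniformly from the maximizers of $a_i\ln k+a_j\ln(b-k)$. Let $\Omega_a$ be the set of maximizers of $\sum_ia_i\ln x_i$ on $\Omega$.

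**Lemma 3.** *Fix an oblivious schedule, an initial state and a time $t$. If the limit chain satisfies $\Pr[X^t\notin\Omega_a]>\varepsilon$, then for all large $M$ the chain with parameters $u_i=1+Ma_i$ is at total variation distance more than $\varepsilon$ from $g$ at time $t$.*

**Proof.** As $M\to\infty$, the probabilities in Step 2 converge to those of the limit chain, and $g(\Omega_a)\to1$. Since $\Omega$ and $t$ are finite, the law of $X^t$ converges as well. □

For positive $a$, the *weighted averaging process* $y^t\in\mathbb R^n$ starts at $X^0$ and uses the same pairs as $X^t$. It splits $y_i+y_j$ exactly in the ratio $a_i:a_j$. Its fixed point is $x^*=\Delta a/A$, where $A=\sum_ia_i$.

**Lemma 4.** *Let $a$ be positive. If $\|y^t-x^*\|_1>2t+2n$, then the limit chain satisfies $X^t\notin\Omega_a$.*

**Proof.** By strict concavity, every integer maximizer of $a_i\ln k+a_j\ln(b-k)$ is within distance 1 of $ba_i/(a_i+a_j)$. A step of the limit chain is thus an averaging step followed by an error of $\ell_1$ norm at most 2. Averaging is linear and does not increase the $\ell_1$ norm, so $\|X^t-y^t\|_1\le2t$.

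A point $x\in\Omega_a$ is optimal on each pair, so $|a_jx_i-a_ix_j|\le a_i+a_j$ for all $i,j$. Summing over $j$ gives $|Ax_i-a_i\Delta|\le na_i+A$. Hence $\|x-x^*\|_1\le2n$, and the triangle inequality finishes the proof. □

For Theorem 2 we take

$$a=\Big(\frac{1-\theta}\theta,1,\dots,1\Big),\qquad0<\theta\le\frac13.$$

Put $z_i=y_i-y_1/a_1$ for $2\le i\le n$. The vector $z\in\mathbb R^m$ evolves linearly.

**(Case 1)** If the pair is $\{i,j\}$ with $i,j\ge2$, then $z_i$ and $z_j$ are both replaced by $(z_i+z_j)/2$.

**(Case 2)** If the pair is $\{1,i\}$, then $y_1/a_1$ and $y_i$ both become $y_1/a_1+\theta z_i$. So each $z_j$ with $j\ne i$ is replaced by $z_j-\theta z_i$, and $z_i$ is replaced by 0.

These rules make sense for every real $\theta$. Let $Q_t(\theta)$ be the sum of the coordinates after $t$ uniformly random steps from $z=(1/m,\dots,1/m)$. It is a random polynomial in $\theta$ of degree at most $t$.

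**Lemma 5.** *For $m\ge120$ and every $t\ge0$, there is a non-random $\theta\in(0,1/3]$ such that*
$$\mathrm E\ln|Q_t(\theta)|\ge-\frac t{c_n}-\frac{120\,t}{Nm^2}.$$

The proof is in the Appendix. The natural choice $\theta=0$ does not work, because the consecutive pairs $\{1,2\},\dots,\{1,n\}$ then send $z$ to zero. For $\theta>0$, one has to rule out severe cancellation.

**Proof of Theorem 2.** If $m<120$, then $c_nL=O(L)$. If $\Delta<2n^2$, then $c_nL=O(n^2\ln n)$. The claim is trivial in both cases, so assume $m\ge120$ and $\Delta\ge2n^2$. Put

$$W=1+\ln(8n)+2\sqrt{L/m}+\frac{120L}{m^2},\qquad t_0=c_n\Big(L-\frac{2W}{1-\varepsilon}-\ln(2n^2L)\Big).$$

Since $c_n\le n^2/2$, it suffices to show $\tau^*(\varepsilon)\ge t_0$, and we may assume $t_0\ge0$. Let $t=\lfloor t_0\rfloor$, so that $t/N\le L$. Choose $\theta$ by Lemma 5 and note that $a_1\ge2$.

Start near the center of the simplex, with $X_i^0=q=\lfloor\Delta/n\rfloor$ for $i\ge2$ and $X_1^0=\Delta-mq<q+n$. Since $q\ge2n$, all the $z_i^0$ are equal and at least $q/4$. Their sum is at least $mq/4\ge\Delta/8$.

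Let $D_t=\frac12\|y^t-x^*\|_1$. Because $y^t-x^*$ has sum zero,

$$\Big|\sum_{i\ge2}z_i^t\Big|=\Big(1+\frac m{a_1}\Big)|y_1^t-x_1^*|\le nD_t.$$

By linearity we obtain

$$|Q_t(\theta)|\le8nD_t/\Delta.\tag{1}$$

Write $Z=\ln|Q_t(\theta)|$. Lemma 5 bounds the mean of $Z$ from below. We now use Lemma 2 to show that $Z$ is rarely much above this bound, which forces it to be rarely much below.

Lemma 2 applies to $y^t-x^*$, with $D_0\le\Delta$. Put

$$s=\min\{1,\sqrt{m/L}\},\qquad B=\ln(8n)-\frac t{c_n}+\frac{st}{Nm}.$$

From (1), $1-e^{-x}\ge x-x^2/2$ and $(m\ell)^2\le2$, we get $\mathrm E[e^{s(Z-B)}]\le1$. Hence $\mathrm E(Z-B)^+\le1/s\le1+\sqrt{L/m}$. Also $st/(Nm)\le\sqrt{L/m}$. Lemma 5 now gives

$$\mathrm E(B-Z)^+=B-\mathrm EZ+\mathrm E(Z-B)^+\le W.$$

By Markov's inequality, $Z\ge B-2W/(1-\varepsilon)$ with probability at least $(1+\varepsilon)/2>\varepsilon$. On this event, (1) yields

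$$\|y^t-x^*\|_1\ge\frac{\Delta e^Z}{4n}\ge\exp\Big(L-\frac t{c_n}-\frac{2W}{1-\varepsilon}\Big)\ge2n^2L>2t+2n.$$

Lemmas 4 and 3 show that $\tau^*(\varepsilon)>t$, and so $\tau^*(\varepsilon)\ge t_0$. □

On coarse grids the rounding error in Lemma 4 is too costly, and we count individual units of mass instead. The labelled tokens below are those of the duality of Kipnis, Marchioro and Presutti [8].

**Proof of Theorem 3.** Take $a=(1,0,\dots,0)$, and regard each coordinate $i\ge2$ as holding $X_i-1$ labelled tokens. Start with $X_1=1$, so that there are $K=\Delta-n$ tokens. The limit chain is in $\Omega_a$ exactly when no token is left.

The pair $\{1,i\}$ deletes all tokens at $i$. A pair $\{i,j\}$ with $i,j\ge2$ splits its tokens so that the number at $i$ is uniform. We realize this by drawing $V$ uniformly from $[0,1]$ and sending each token of the pair to $i$ independently with probability $V$.

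Let $S_t$ be the number of tokens at time $t$, and let $\rho=1-1/N$. Then $\mathrm ES_t=K\rho^t$.

Next follow two given tokens. Give their configuration the value 1 if they are at different coordinates, $H=(n-2)/(n-5)$ if they are at the same coordinate, and 0 once either is deleted.

If they are apart, one of them is deleted with probability $2/N$, and they come together with probability $2/(3N)$. The expected value after one step is

$$\mu=1-\frac2N+\frac2{N(n-5)}.$$

If they are together, they are deleted with probability $1/N$, and they separate with probability $(n-2)/(3N)$. The expected value after one step is

$$H\rho-\frac{(n-2)(H-1)}{3N}=H\Big(1-\frac2N\Big)\le H\mu.$$

Thus both survive $t$ steps with probability at most $H\mu^t$. By the Cauchy–Schwarz inequality,

$$\frac1{\Pr[S_t>0]}\le\frac{\mathrm E[S_t^2]}{(\mathrm ES_t)^2}\le\frac1{K\rho^t}+H\Big(\frac\mu{\rho^2}\Big)^t.\tag{2}$$

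Take $t=\lfloor(N-1)\ln(K/(2\varepsilon))\rfloor$. Since $\ln(1/\rho)\le1/(N-1)$, the first term on the right of (2) is at most $1/(2\varepsilon)$. Since $\mu\le\rho^2+2/(N(n-5))$, the second is at most $H(K/(2\varepsilon))^\alpha$, where $\alpha=2/((n-5)\rho)$.

For $n\ge20$ we have $H\le1.2$ and $\alpha\le2.7/n\le0.135$. The assumptions on $L$ and $\varepsilon$ give

$$HK^\alpha\le1.2\,e^{2.7/7}<1.8<2^{0.865}\le(2\varepsilon)^{\alpha-1}.$$

So the second term is less than $1/(2\varepsilon)$. Hence $\Pr[S_t>0]>\varepsilon$, and Lemma 3 gives $\tau^*(\varepsilon)\ge t+1$. □

Lastly we treat arbitrary schedules, using three heavy coordinates.

**Proof of Theorem 4.** Let $J$ be a set of three indices and let $a$ be its indicator vector. Start with one coordinate in $J$ equal to $\Delta-n+1$ and all other coordinates equal to 1.

In the limit chain the coordinates outside $J$ stay equal to 1. Only pairs inside $J$ change the state, and they split their sum as evenly as possible. Let $R$ be the largest minus the smallest coordinate in $J$. Membership in $\Omega_a$ requires $R\le1$.

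At all times, two of the three coordinates differ by at most 1. By reflection, we may write them as $x\le x'\le x''$ with $x'\le x+1$. Updating the first two does not change the multiset of values. After either of the other two updates, some value is at least $(x+x'')/2$, and the untouched value is at most $x+1$. In every case the new spread satisfies $R'\ge R/2-1$, that is, $R'+2\ge(R+2)/2$.

Initially $R=\Delta-n$. Reaching $\Omega_a$ therefore takes at least

$$h=\log_2\frac{\Delta-n+2}3$$

updates inside $J$ that change the multiset of values.

(a) A given pair lies inside a uniformly random $J$ with probability $3/N$. So for some fixed $J$, the expected number of the first $t$ pairs that lie inside $J$ is at most $3t/N$. Markov's inequality gives $\Pr[X^t\notin\Omega_a]\ge1-3t/(Nh)$. By Lemma 3, this is at most $\varepsilon$, as required.

(b) Repeating the preceding pair does not change the multiset. For $n=3$, the number of the first $t$ steps that are not repetitions has the law of $1+\mathrm{Bin}(t-1,2/3)$. Chebyshev's inequality and Lemma 3 give

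$$\tau^*(\varepsilon)\ge\tfrac32h-O_\varepsilon(\sqrt h+1)=c_3L-O_\varepsilon(\sqrt L).$$

The upper bound is Theorem 1. □

## 5 Conclusion

Among bounds valid for all parameters, the bound of [10] has the correct leading term. On fine grids the best coefficient of $\ln\Delta$ is $n^2/2-3n/4+O(1)$, and for $n=3$ it is exactly $3/(2\ln2)$. An oblivious schedule can gain at most a constant factor.

The hard instances use very large parameters, so they do not contradict the simulations in [10]. We have not determined the $O(1)$ term for $n\ge4$, nor the best constant among oblivious schedules. Theorem 4 does not cover schedules that inspect the parameters, or sampling methods other than pair updates.

## Appendix

**Proof of Lemma 5.** Put $\delta=m^{-8}$. We first estimate $Q_t(-\delta)$, and then transfer the estimate to the interval $[\delta,1/3]$.

**(a) The process at $\theta=-\delta$.**

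Both update rules now preserve non-negativity. Let $S=\sum_iz_i$ and $p_i=z_i/S$. Case 1 preserves $S$. Case 2 with the pair $\{1,i\}$ multiplies $S$ by

$$1-p_i+(m-1)\delta p_i\ge\max\{1-p_i,\delta\}.$$

In particular $S$ stays positive. Treating $p_i\le1/2$ and $p_i>1/2$ separately, we see that $\ln S$ decreases by at most

$$p_i+\tfrac12p_i^2+p_i^3+128\,p_i^4\ln m.$$

Write $\sigma_r=\sum_ip_i^r$, so that $\sigma_1=1$, and let primes denote values after one step. Then

$$\mathrm E[\ln S-\ln S'\mid p]\le\frac1N\Big(1+\frac{\sigma_2}2+\sigma_3+128\,\sigma_4\ln m\Big).\tag{3}$$

**(b) The power sums $\sigma_r$ for $r=2,3,4$.**

Summed over all pairs in Case 1, the change of $\sigma_r$ is

$$2^{-r}\sum_{i,j}(p_i+p_j)^r-m\sigma_r,$$

where $i$ and $j$ both range over all $m$ indices. For $r=2,3,4$ this equals, respectively,

$$-\tfrac12(m\sigma_2-1),\qquad-\tfrac34(m\sigma_3-\sigma_2),\qquad-\tfrac78m\sigma_4+\tfrac12\sigma_3+\tfrac38\sigma_2^2.$$

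We have $\sigma_2^2\le\sigma_3$ by the Cauchy–Schwarz inequality, and $m\sigma_r\ge\sigma_{r-1}$ by Chebyshev's sum inequality. So each expression is at most $-\frac12(m\sigma_r-\sigma_{r-1})$.

In Case 2 with the pair $\{1,i\}$, we claim that

$$\sigma_r'\le(1+30p_i)\sigma_r.$$

If $p_i>1/2$, the right side is at least $16\cdot2^{-r}\ge1$, and the claim holds.

If $p_i\le1/2$, the new vector $p'$ is a convex combination of $\hat p=(p_j/(1-p_i))_{j\ne i}$ and the uniform vector on the same $m-1$ indices. The function $\sigma_r$ is convex, and the uniform vector minimizes it among probability vectors on these indices. Hence

$$\sigma_r'\le\sigma_r(\hat p)\le(1-p_i)^{-4}\sigma_r\le(1+30p_i)\sigma_r.$$

The last step holds because $(1-x)^{-4}$ is convex and agrees with $1+30x$ at $x=0$ and $x=1/2$.

Summed over $i$, the change in Case 2 is therefore at most $30\sigma_r$. Combining the two cases gives

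$$\mathrm E[\sigma_r'\mid p]\le\Big(1-\frac{m-60}{2N}\Big)\sigma_r+\frac{\sigma_{r-1}}{2N}.$$

Initially $\sigma_r=m^{1-r}$. Induction on time shows that $\mathrm E\sigma_r\le(m-60)^{1-r}$ at all times, for $r=2,3,4$.

For $m\ge120$ we have

$$\frac1{2(m-60)}\le\frac1{2m}+\frac{60}{m^2},\qquad\frac1{(m-60)^2}\le\frac4{m^2},\qquad\frac{128\ln m}{(m-60)^3}\le\frac{41}{m^2}.$$

Insert these in (3), sum over $t$ steps, and use $1+\frac1{2m}\le m\ell=N/c_n$. This gives

$$\mathrm E\ln Q_t(-\delta)\ge-\frac t{c_n}-\frac{105\,t}{Nm^2}.\tag{4}$$

**(c) Return to positive $\theta$.**

Put $\kappa=(1/3-\delta)/2\ge1/9$, and for complex $\zeta\ne0$ define

$$\theta(\zeta)=\delta+\kappa\Big(1-\frac{\zeta+\zeta^{-1}}2\Big).$$

This function maps the unit circle onto $[\delta,1/3]$. Define $\lambda>0$ by $\cosh\lambda=1+2\delta/\kappa$. Then $\theta(e^{-\lambda})=-\delta$ and

$$\lambda\le2\sqrt{\delta/\kappa}\le6m^{-4}.$$

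Fix the sequence of pairs. Since $\deg Q_t\le t$, the function $G(\zeta)=\zeta^tQ_t(\theta(\zeta))$ is a polynomial. It is not zero, because $Q_t(-\delta)>0$. By the Poisson–Jensen inequality (see [4]), $\ln|G(e^{-\lambda})|$ is at most the integral of $\ln|G|$ over the unit circle against the Poisson measure of the point $e^{-\lambda}$.

Let $\nu$ be the image of that probability measure under $\theta(\cdot)$. It is supported on $[\delta,1/3]$ and does not depend on the sequence of pairs. The inequality reads

$$\int\ln|Q_t(\theta)|\,d\nu(\theta)\ge\ln Q_t(-\delta)-t\lambda.$$

Average over the finitely many sequences of pairs. By (4) and $N\le m^2$,

$$\int\mathrm E\ln|Q_t(\theta)|\,d\nu(\theta)\ge-\frac t{c_n}-\frac{111\,t}{Nm^2}.$$

Some $\theta\in[\delta,1/3]$ therefore satisfies the inequality of the lemma. □
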